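# A Sharp Threshold for Tracking Saddle Points with One Gradient per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Newton's method follows any nondegenerate stationary point with a cumulative error proportional to its path length, however the Hessian changes between rounds. We ask when one gradient per round can do the same. Suppose that the singular values of the Hessian are at least $h$ and that it changes by at most $\eta h$ per round. We prove that a dimension-free guarantee exists if and only if $\eta<\sqrt2$. For a fixed condition number greater than one, the best deterministic constant has order $(\sqrt2-\eta)^{-3}$ below the threshold, in high dimension. It is polynomial in the dimension $n$ at the threshold. Above it, the constant is $\exp(\Theta(n(\eta-\sqrt2)))$ up to polynomial factors, even for saddles with one negative eigenvalue. On quadratic losses, randomization lowers the exponent 3 to 2 and removes the exponential growth, but does not move the threshold.

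## I. Introduction

Many online problems require following an equilibrium rather than a minimizer. Let $f_t:\mathbb R^n\to\mathbb R$ be a twice continuously differentiable loss with a nondegenerate stationary point $x_t^*$. In round $t$, the decision maker chooses $x_t$ from past observations. The cumulative error and the path length are

$$E_T=\sum_{t=0}^T\|x_t-x_t^*\|,\qquad V_T=\sum_{t=0}^{T-1}v_t,\qquad v_t=\|x_{t+1}^*-x_t^*\|.$$

Lesage-Landry, Taylor and Shames [1] showed that the online Newton's method (ONM) locally achieves $E_T\le C(V_T+E_0)$, and derived their dynamic regret bound from this estimate. We work with $E_T$ itself because, near a saddle, moving away from $x_t^*$ can make the regret negative.

The guarantee in [1] has two unusual features. It covers stationary points of every type, and it assumes no relation between consecutive Hessians. Its authors doubted that first-order methods could match it. This suggests a question: *how quickly may the Hessian change before one gradient per round can no longer replace a Newton step?*

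Suppose that the singular values of the Hessian at $x_t^*$ lie in $[h,\kappa h]$, and that this Hessian changes by at most $\eta h$ per round. Put $\delta=1-\eta^2/2$. For fixed $\kappa>1$, we show that the best constant $C$ for single-gradient methods behaves as follows.

| Hessian variation | Deterministic | Randomized, quadratic losses |
|---|---|---|
| $\eta<\sqrt2$, $n\ge\delta^{-3}$ | $\Theta(\delta^{-3})$ | $\Theta(\delta^{-2})$ |
| $\eta=\sqrt2$ | $n^{\Theta(1)}$ | $\Omega(n)$ and $O(n^2)$ |
| $\sqrt2<\eta\le2\kappa$ | $n^{\Theta(1)}e^{\Theta(n\lvert\delta\rvert)}$ | $\Omega(n)$ and $O(n^2)$ |

The value $\eta=2\kappa$ places no restriction on the variation. Under the assumptions of [1], ONM therefore has an exponentially smaller constant than every deterministic single-gradient method. The difficulty begins well before $\eta=2$, the first value at which the number of negative eigenvalues can change.

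*Related work.* Mokhtari et al. [2] and Madden, Becker and Dall'Anese [3] give dimension-free first-order tracking bounds for strongly convex losses, and [3] also gives lower bounds in terms of the condition number. Roy et al. [4] treat nonstationary saddle problems in which the minimizing and maximizing variables are known.

For a fixed loss, saddles can be found by descending $\|\nabla f\|^2$ [5], [6], and gradient steps of opposite signs can emulate such a step [7]. Our Algorithm 1 is a finite-difference form of this idea in which the two gradients belong to different losses. Maass et al. [8] study an analogous effect for function values. Su, Zhang and Zhao [9] show that a fixed, uniformly nondegenerate loss permits dimension-free computation on $\mathbb R^n$, but can require exponentially many deterministic queries if these are confined to a ball. Their obstruction also applies to Newton's method. Ours allows arbitrary queries and separates gradients from Hessians.

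We borrow the rotation argument of Nemirovsky [10] and the one-point estimator of Flaxman, Kalai and McMahan [11]. Cabello and Giannopoulos [12] use covering and volume arguments to search with approximate distances, and Section III-B uses arguments of the same kind. We know of no earlier threshold in the variation of the Hessian.

## II. Preliminaries

This section fixes the model and provides the two lemmas on which the theorems rest.

### A. Background

Norms are Euclidean or spectral. A sequence of losses is *admissible* if, for every $t$:

1. $\nabla f_t(x_t^*)=0$, and the singular values of $H_t=\nabla^2f_t(x_t^*)$ lie in $[h,\kappa h]$;
2. $\|\nabla^2f_t(x)-H_t\|\le L\|x-x_t^*\|$ whenever $\|x-x_t^*\|\le\beta$;
3. $\|H_{t+1}-H_t\|\le\eta h$.

We rescale the losses so that $h=1$. Integrating the second assumption gives

$$\|\nabla f_t(x)-H_t(x-x_t^*)\|\le\tfrac L2\|x-x_t^*\|^2\quad\text{if }\|x-x_t^*\|\le\beta.\tag{1}$$

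A *single-gradient method* knows these parameters and starts at a given $x_0$. After playing $x_t$, it observes $f_t(x_t)$ and $g_t=\nabla f_t(x_t)$. Its memory and computation are unrestricted.

**Definition 1 (Tracking ratio).** A method has ratio $C$ if there are $\gamma,\bar v>0$ such that $E_T\le C(V_T+E_0)$ for all $T$ and all admissible sequences with $E_0\le\gamma$ and $v_t\le\bar v$. Let $C_{\rm det}$ be the infimum of the ratios of deterministic single-gradient methods. Define $C_{\rm rand}$ likewise for randomized methods, using $\mathbb E E_T$ and quadratic losses fixed before play.

ONM has ratio 2 for all $n,\kappa,\eta$. Indeed, by (1) and the second assumption, a Newton step reduces an error $e\le\min\{\beta,1/(4L)\}$ to at most $\frac{3Le^2/2}{1-Le}\le e/2$.

Both $C_{\rm det}$ and $C_{\rm rand}$ are at least 1 and are nondecreasing in $\kappa$ and $\eta$. They are also nondecreasing in $n$, because a coordinate $\xi$ with loss $\xi^2/2$ can be appended.

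In upper bounds we set $f_t=f_T$ and $x_t^*=x_T^*$ for $t>T$, so that sums may run over all rounds. In lower bounds we take $x_0=0$ and use quadratic losses. For a deterministic method, we choose their additive constants so that $f_t(x_t)=0$.

### B. Probes and reflections

**Definition 2 (Probe).** A probe of length $\tau>0$ at $y$ takes two rounds. It plays $y$ and receives $g$, then plays $y+\tau g$ and receives $g'$. Its output is $w=(g'-g)/\tau$.

**Lemma 1 (Probe inequalities).** *Let $H,H'$ be the matrices $H_t$ of the two rounds. Fix $z\in\mathbb R^n$, put $d=y-z$, and write $g=Hd+r$ and $g'=H'(d+\tau g)+r'$. Then*

$$\langle d,H'Hd\rangle\ge\tfrac12\big(\|Hd\|^2-(\eta^2-1)\|d\|^2\big),\tag{2}$$

$$\|w-H'Hd\|\le\kappa\|r\|+\frac{\|H'-H\|\|d\|+\|r\|+\|r'\|}{\tau}.\tag{3}$$

*If $\delta>0$, the right-hand side of (2) is at least $\frac\delta2(\|Hd\|^2+\|d\|^2)$.*

*Proof.* By symmetry,

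$$2\langle d,H'Hd\rangle=\|Hd\|^2+\|H'd\|^2-\|(H'-H)d\|^2.$$

Since $\|H'd\|\ge\|d\|$, this gives (2). Inequality (3) follows from

$$\tau(w-H'Hd)=\tau H'r+(H'-H)d+r'-r.$$

Finally, the right-hand side of (2) equals $\frac12(\|Hd\|^2-\|d\|^2)+\delta\|d\|^2$. The first term is nonnegative, so multiplying it by $\delta\le1$ proves the last claim. ∎

A *balanced reflection* is a symmetric orthogonal matrix with trace zero. Let $R$ be one, with eigenspaces $\mathcal E_\pm$. Each isometry $U:\mathcal E_-\to\mathcal E_+$ defines a balanced reflection $K=U+U^\top$ with $KR=-RK$. For $0\le\delta\le1$, the matrix

$$R'=\delta R+\sqrt{1-\delta^2}\,K\tag{4}$$

is again a balanced reflection. It satisfies $(R'-R)^2=(2-2\delta)I$, so $\|R'-R\|=\eta$.

**Lemma 2 (Turning a reflection).** *Let $0\le\delta\le10^{-3}$, let $R$ be a balanced reflection, and let $P$ be the orthogonal projector onto a subspace $\mathcal W$ of dimension at most $n/4$.*

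*(a) Some $R'$ of the form (4) satisfies $\|PR'P\|\le\delta$.*

*(b) Let $q,u\in\mathcal W$ be unit vectors with $|\langle q,Rq\rangle|\le1/2$ and $\theta:=\sin\angle(u,Rq)>90\delta$. Then some $R'$ of the form (4) satisfies $\|PR'P\|\le9\delta/\theta$ and $\langle q,R'u\rangle=0$.*

We prove Lemma 2 in the Appendix.

## III. Single-Gradient Tracking

### A. Below the threshold

When $\eta<\sqrt2$, Lemma 1 shows that a long probe yields a direction toward the stationary point. Algorithm 1 repeats this step.

> **Algorithm 1: Online probing**
>
> **Parameters:** $\tau=20/\delta$ and $\alpha=\delta/(2\kappa^2)$.
>
> **Initialization:** $y_0=x_0$.
>
> For $j=0,1,2,\dots$:
> 1. In rounds $2j$ and $2j+1$, probe at $y_j$ with length $\tau$ and obtain $w_j$.
> 2. Set $y_{j+1}=y_j-\alpha w_j$.

**Theorem 1 (Dimension-free bound).** *Let $\lambda=\delta^2/(8\kappa^2)$, and suppose that*

1. $\eta<\sqrt2$;
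2. $E_0\le\gamma:=\frac1{3\kappa\tau}\min\{\beta,\frac2{L\kappa\tau}\}$;
3. $v_t\le\lambda\gamma/4$ *for all* $t$.

*Then, on admissible losses, Algorithm 1 satisfies $E_T\le700\kappa^2\delta^{-3}(V_T+E_0)$.*

*Proof.* Let $t=2j$, $d=y_j-x_t^*$, $e_j=\|d\|$ and $a_j=\|H_td\|$. Then $e_j\le a_j\le\kappa e_j$. Assume inductively that $e_j\le\gamma$, and apply Lemma 1 with $z=x_t^*$.

Within distance $3\kappa\tau\gamma$ of the stationary point, the remainder in (1) is at most $1/(\kappa\tau)$ times the distance. Hence $\|r\|\le e_j/(\kappa\tau)$ and $\|g\|\le2a_j$. The error in round $t+1$ is then at most $e_j+2\tau a_j+v_t\le3\kappa\tau\gamma$, so

$$\|r'\|\le\kappa v_t+\frac{e_j+2\tau a_j+v_t}{\kappa\tau}.$$

Substitution in (3) gives

$$\alpha\|w_j-H'Hd\|\le\frac\alpha\tau(5a_j+2\kappa v_t)\le\lambda a_j+v_t.$$

The last claim of Lemma 1 and the choice of $\alpha$ give

$$e_j^2-2\alpha\langle d,H'Hd\rangle+\alpha^2\kappa^2(a_j^2+e_j^2)\le e_j^2-\tfrac{\alpha\delta}2(a_j^2+e_j^2)\le(e_j-2\lambda a_j)^2.\tag{5}$$

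The left-hand side is at least $\|d-\alpha H'Hd\|^2$, and $e_j\ge2\lambda a_j$. Adding the movement of the stationary point, we obtain

$$e_{j+1}\le e_j-\lambda a_j+2(v_{2j}+v_{2j+1}).\tag{6}$$

Thus $e_{j+1}\le(1-\lambda)\gamma+\lambda\gamma$, which closes the induction. Summing (6) gives $\lambda\sum_ja_j\le E_0+2V_T$. The two errors of probe $j$ total at most $2e_j+2\tau a_j+v_{2j}\le42a_j/\delta+v_{2j}$, and the bound follows. ∎

**Remark 1.** With two gradients per round, both halves of a probe can use the same loss. The proof then applies with $\delta=1$ and gives ratio $700\kappa^2$ for every $\eta$.

The factor $\delta^{-3}$ has two sources. About $\delta^{-2}$ probes are needed, and each is played about $1/\delta$ times the current error away. We next show that no deterministic method avoids this cost.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c>0$ such that $C_{\rm det}\ge c\min\{n,\delta^{-3}\}$ whenever $\kappa\ge1$ and $\eta\le\sqrt2$. For $\delta=0$, the minimum is $n$.*

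*Proof.* Since $C_{\rm det}\ge1$ is monotone in $n$, we may assume that $\delta\le10^{-3}$ and that $n\ge8$ is even. Rescale so that an initial error of 1 is allowed. The stationary point will be a fixed unit vector $z$, and the Hessians will be balanced reflections $R_t$.

Let $\mathcal S_t=\operatorname{span}\{x_i,g_i:i\le t\}$. Let $\bar z_t$ be the component of $z$ orthogonal to $\mathcal S_t$, and put $q_t=\bar z_t/\|\bar z_t\|$. Start with $\mathcal S_{-1}=\{0\}$ and a balanced reflection $R_{-1}$ such that $\langle z,R_{-1}z\rangle=0$. We maintain

$$|\langle q_t,R_tq_t\rangle|\le1/5.\tag{7}$$

*Construction.* Suppose that the method plays $x_t$, and let $x_t^\perp$ be its component orthogonal to $\mathcal S_{t-1}$. For any orthogonal $Q$ fixing $\mathcal S_{t-1}$ pointwise, we may replace $z$ by $Qz$ and each earlier $R_i$ by $QR_iQ^\top$. This preserves all earlier replies, errors and geometric relations. Choose $Q$ so that afterwards

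$$x_t^\perp\perp q_{t-1},\qquad x_t^\perp\perp R_{t-1}q_{t-1}.$$

With $u_t=(x_t-z)/\|x_t-z\|$, we then have

$$\|x_t-z\|\,|\langle u_t,q_{t-1}\rangle|=\|\bar z_{t-1}\|.\tag{8}$$

Put $\mathcal W_t=\mathcal S_{t-1}+\operatorname{span}\{x_t,z\}$ and $\theta_t=\sin\angle(u_t,R_{t-1}q_{t-1})$. If $\theta_t>90\delta$, choose $R_t$ by Lemma 2(b), applied to $R_{t-1},\mathcal W_t,q_{t-1},u_t$. Otherwise use Lemma 2(a) and call the round *informative*. The reply is $g_t=R_t(x_t-z)$. In either case, the norm $m_t$ of the compression of $R_t$ to $\mathcal W_t$ is at most $1/10$.

In a round that is not informative, $g_t\perp q_{t-1}$, so $\bar z_t=\bar z_{t-1}$. In an informative round, consider the component of $R_tu_t$ orthogonal to $\mathcal S_{t-1}+\mathbb Rx_t$. It has norm at least $\sqrt{1-\delta^2}$, and its inner product with $q_{t-1}$ has absolute value at most $\delta$. Hence

$$\|\bar z_t\|^2\ge\|\bar z_{t-1}\|^2-2\delta^2,\qquad\|q_t-q_{t-1}\|\le2\delta.\tag{9}$$

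In both cases $|\langle q_t,R_tq_t\rangle|\le m_t+4\delta$, which proves (7).

*Informative rounds are expensive.* Suppose that round $t+1$ is informative. We claim that

$$|\langle q_t,R_tq_t\rangle|\le10\delta.\tag{10}$$

For $t=-1$ this holds by initialization, so let $t\ge0$. The vector $R_tq_t$ lies within $90\delta$ of the line $\mathbb Ru_{t+1}$. Projecting out $x_{t+1}^\perp$ shows that it lies within $90\delta$ of

$$\mathcal S_t+\mathbb Rz=\mathcal W_t+\mathbb RR_tu_t.$$

By (9), there is a scalar $\xi$ such that $R_t(q_{t-1}-\xi u_t)$ lies within $92\delta$ of $\mathcal W_t$. Since $q_{t-1}-\xi u_t\in\mathcal W_t$ and $m_t\le1/10$, it follows that $\|q_{t-1}-\xi u_t\|\le93\delta<1/10$.

Together with (7), this gives $|\langle u_t,R_{t-1}q_{t-1}\rangle|\le3/10$, and so $\theta_t\ge9/10$. Round $t$ is therefore not informative, $q_t=q_{t-1}$, and $m_t\le10\delta$. This proves (10).

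From (10) and $\theta_{t+1}\le90\delta$ we get $|\langle u_{t+1},q_t\rangle|\le100\delta$. By (8),

$$100\delta\,\|x_{t+1}-z\|\ge\|\bar z_t\|.\tag{11}$$

In particular, no round is informative if $\delta=0$.

*Counting.* Stop after $\lfloor n/8\rfloor$ rounds or after $\lfloor1/(4\delta^2)\rfloor$ informative rounds, whichever comes first. Until then $\dim\mathcal W_t\le n/4$, and (9) gives $\|\bar z_t\|^2\ge1/2$. In the first case, (8) gives a cumulative error of at least $\lfloor n/8\rfloor/\sqrt2$. In the second, (11) gives at least $\lfloor1/(4\delta^2)\rfloor/(100\sqrt2\,\delta)$. Since $V_T+E_0=1$, the theorem follows. ∎

### B. At and above the threshold

For $\eta>\sqrt2$, a saddle can move along a hidden line for exponentially many rounds. During that time a deterministic method does essentially no better than standing still.

**Theorem 3 (Exponential lower bound).** *Let $\kappa>1$, $\eta>\sqrt2$ and $n\ge3$. Put*

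$$\epsilon_2=\tfrac12\min\{\kappa-1,1\},\qquad\epsilon_1=\min\{\epsilon_2,\tfrac14(\eta-\sqrt2)\},\qquad X=e^{(n-1)\epsilon_1\epsilon_2/32}.$$

*Fix a deterministic single-gradient method, an integer $N\le X/3$, and real numbers $\rho_0,\dots,\rho_{N-1}$. There are a unit vector $z$ and admissible quadratic losses, each with exactly one negative Hessian eigenvalue, such that*

$$x_t^*=\rho_tz,\qquad\|x_t-x_t^*\|\ge0.99|\rho_t|\qquad(0\le t<N).$$

*In particular, $C_{\rm det}\ge X/8$.*

*Proof.* We first choose the replies, then $z$, and finally the Hessians. Let $\mu_i=1+\epsilon_i$.

*Replies.* Fix a unit vector $b$ and write $x_t=y_tb+p_t$ with $p_t\perp b$. Choose a unit vector $\omega_t\in\mathbb R^2$ and a scalar $\ell_t$ such that $(-\rho_t,y_t)=\ell_t\omega_t$. By changing both signs if necessary, arrange that $\langle\omega_t,\omega_{t-1}\rangle\ge0$ for $t\ge1$. Reply with

$$g_t=\mu_1\ell_tb+\mu_2p_t.$$

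This determines all $N$ decisions without reference to $z$.

*The hidden line.* Let $s=\sqrt{\epsilon_1\epsilon_2}/4\le1/8$. On the unit sphere of $\mathbb R^m$, the points whose inner product with a given unit vector is at least $s$ have normalized measure at most $e^{-ms^2/2}$ [13, Lemma 2.2]. Since $2N/X<1$, a union bound in $b^\perp$ provides a unit vector $z\perp b$ with

$$|\langle p_t,z\rangle|\le s\|p_t\|\qquad(0\le t<N).$$

It follows that $\|x_t-\rho_tz\|\ge\sqrt{1-s^2}\,|\rho_t|\ge0.99|\rho_t|$.

*Hessians.* Let $\mathcal P=\operatorname{span}\{z,b\}$. In the basis $(z,b)$, let $R_t$ be the symmetric, traceless $2\times2$ matrix whose second column is $\omega_t$. It is a reflection that exchanges $\omega_t$ and $(0,1)$. Therefore

$$R_t(y_tb-\rho_tz)=\ell_tb,\qquad\|R_{t+1}-R_t\|=\|\omega_{t+1}-\omega_t\|\le\sqrt2.$$

On $\mathcal P\oplus\mathcal P^\perp$, define $G_t=\mu_1R_t\oplus\mu_2I$ and $D=\epsilon_1I\oplus\epsilon_2I$. Write $d_t=x_t-\rho_tz$ and $p_t=\zeta_tz+\bar p_t$ with $\bar p_t\perp\mathcal P$. The matrix $G_t$ misses the prescribed reply by

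$$r_t:=g_t-G_td_t=\zeta_t(\mu_2z-\mu_1R_tz)\in\mathcal P.$$

Because $\mu_1+\mu_2\le3$ and $\|\bar p_t\|\ge\frac34\|p_t\|$, we have $\|r_t\|\le3s\|p_t\|\le\sqrt{\epsilon_1\epsilon_2}\,\|\bar p_t\|$. Consequently,

$$\|D^{-1/2}r_t\|\le\sqrt{\epsilon_2}\,\|\bar p_t\|\le\|D^{1/2}d_t\|.$$

A scaled reflection thus provides a symmetric $F_t$ with $\|F_t\|\le1$ and $F_tD^{1/2}d_t=D^{-1/2}r_t$. Set $H_t=G_t+D^{1/2}F_tD^{1/2}$. Then

$$H_td_t=g_t,\qquad G_t-D\preceq H_t\preceq G_t+D.$$

By monotonicity of eigenvalues, $H_t$ has one eigenvalue in $[-1-2\epsilon_1,-1]$ and all others in $[1,1+2\epsilon_2]$. Moreover, $H_{t+1}-H_t$ lies between the block-diagonal matrices $G_{t+1}-G_t\pm2D$. Hence

$$\|H_{t+1}-H_t\|\le\max\{\sqrt2\mu_1+2\epsilon_1,\,2\epsilon_2\}\le\eta,$$

and the losses are admissible.

For the last claim, take $\rho_t$ equal to a small positive constant and $N=\lfloor X/3\rfloor$, which is at least $X/6$ when $X\ge3$. If $X<3$, use $C_{\rm det}\ge1$. ∎

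**Remark 2.** With $\rho_t=\bar vt$, the method starts exactly at the saddle, yet its error exceeds $\gamma$ within $O(1+\gamma/\bar v)$ rounds unless $\bar v=O(\gamma/X)$. The tolerable drift is therefore exponentially small as well. The assumption $\kappa>1$ is needed: for quadratics with $\kappa=1$, the gradient norm is the exact distance, and $n+1$ rounds locate a fixed saddle.

The exponent in Theorem 3 is linear in $\eta-\sqrt2$ near the threshold. The next result shows that this order is correct.

**Theorem 4 (Upper bound from the threshold on).** *If $\eta\ge\sqrt2$, then $C_{\rm det}\le A_\kappa n^9(\eta^2-1)^{n/2}$, where $A_\kappa$ depends only on $\kappa$.*

*Proof.* Put

$$k=\sqrt{\eta^2-1},\quad\epsilon=\frac1{8n},\quad\tau=\frac{16\kappa}\epsilon,\quad\alpha=\frac\epsilon{16\kappa^4},\quad J=\Big\lceil\frac4{\alpha\epsilon}\Big\rceil.$$

Rogers [14] proved that a ball of radius $\varrho>1$ in $\mathbb R^n$ can be covered by $O(n^{5/2}\varrho^n)$ unit balls, with an absolute implied constant. His statement is for $n\ge9$, and the volume bound $(3\varrho)^n$ handles smaller $n$. Thus a ball $\mathcal B(c,\rho)$ is covered by $M=O(n^{5/2}k^n)$ balls of radius $(1-4\epsilon)\rho/k$. By projection, we may take their centers in $\mathcal B(c,\rho)$.

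*Stages.* A stage with input $(c,\rho)$ tries each of these centers in turn as the initial $y$. For each one, it repeats the following at most $J$ times.

1. Play $y$ and receive $g$. If $\|g\|\le(1-2\epsilon)\rho$, end the stage and return $y$.
2. If $\|g\|>2\kappa\rho$, go to the next center.
3. Otherwise complete the probe, and replace $y$ by the projection of $y-\alpha w$ onto $\mathcal B(c,\rho)$.

If all centers are exhausted, the stage returns $c$.

Suppose that some $z\in\mathcal B(c,\rho)$ satisfies

$$\|g_t-H_t(x_t-z)\|\le\rho/\tau\tag{12}$$

throughout the stage. We claim that the output is within $(1-\epsilon)\rho$ of $z$. By (12), this holds for any point returned in step 1, so it suffices to show that step 1 returns.

Consider a center within $(1-4\epsilon)\rho/k$ of $z$, and let $d=y-z$. As long as $\|d\|\le(1-4\epsilon)\rho/k$, step 2 does not apply. If step 1 does not return, then $\|Hd\|\ge(1-3\epsilon)\rho$. Inequalities (2) and (3), with $\|H'-H\|\le2\kappa$, give

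$$\langle d,H'Hd\rangle\ge\epsilon\rho^2/2,\qquad\|w-H'Hd\|\le4\kappa\rho/\tau=\epsilon\rho/4.$$

Hence $\langle d,w\rangle\ge\epsilon\rho^2/4$ and $\|w\|\le2\kappa^2\rho$. Step 3 therefore decreases $\|d\|^2$ by at least $\alpha\epsilon\rho^2/4$. This cannot happen $J$ times, which proves the claim.

*Phases.* A phase starts by playing its center $c$ and setting $\rho_0=2\|g\|$. If $\rho_0=0$, it ends. Otherwise it runs one stage for each radius $(1-\epsilon)^i\rho_0>\rho_0/(8\kappa)$, $i=0,1,\dots$, using each output as the next center. The last output is the center of the next phase. A phase lasts at most $N=O_\kappa(nMJ)=O_\kappa(n^{11/2}k^n)$ rounds.

Let $z$ be the stationary point in the first round of a phase, and let $e=\|c-z\|$. Let $\Delta$ be the path length from that round to the start of the next phase. Put $B=16\kappa^2\tau$ and assume that

$$e\le\gamma:=\min\{\beta/(2B),\,1/(2LB^3)\}.$$

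By (1), $e\le\rho_0\le4\kappa e$. Whatever the later replies, every decision and output of the phase lies within $\rho_0/\epsilon+2\kappa\tau\rho_0$ of $c$, and hence within $Be$ of $z$.

If $\Delta\le e/B$, the left-hand side of (12) is at most $\kappa\Delta+2LB^2e^2\le e/(8\kappa\tau)$. The claim then applies to every stage, and the phase ends within $\rho_0/(8\kappa)\le e/2$ of $z$. If $\Delta>e/B$, it ends within $B^2\Delta$ of $z$. In both cases, the initial error of the next phase satisfies

$$e^+\le e/2+2B^2\Delta.$$

The assumption $e\le\gamma$ therefore persists when $\bar v\le\gamma/(4B^2N)$. Summing over phases gives $\sum e\le2E_0+4B^2V_T$. Each phase contributes at most $N(Be+\Delta)$ to the cumulative error, so the ratio is at most $5NB^3=O_\kappa(n^{17/2}k^n)$. ∎

### C. Randomized methods

Theorems 2 and 3 exploit the predictability of the decisions. Randomization improves both rates, but the threshold remains.

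**Theorem 5 (Randomized ratio).** *Let $\delta_+=\max\{\delta,0\}$. There is an absolute constant $c>0$ such that, for all $n,\kappa,\eta$,*

$$c\min\{n,\delta_+^{-2}\}\le C_{\rm rand}\le\min\{1000\kappa^7n^2,\ 49\kappa^2\delta_+^{-2}\}.$$

*Proof.* For the upper bounds, we use the notation of Theorem 1 and drop the index $j$. Both methods play $y$, then a point at distance $a=\|g\|$ from $y$, and then update $y$ to $y-\alpha w$. The two errors total at most $3a+v_t$. If (6) holds in conditional expectation, the ratio is therefore at most $6/\lambda+1$.

*First upper bound.* Suppose that $\delta>0$. Play $y+\sigma g$, where $\sigma$ is a uniform sign, and set $w=\sigma g'$. Up to a term of norm at most $\kappa v_t$, this equals $H'Hd+\sigma H'd$. The latter has mean $H'Hd$ and second moment at most $\kappa^2(a^2+e^2)$. With $\alpha=\delta/(2\kappa^2)$, inequality (5) and Jensen's inequality give (6) with $\lambda=\delta^2/(8\kappa^2)$.

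*Second upper bound.* Play $y+a\xi$, where $\xi$ is uniform on the unit sphere. Following [11], set

$$w=\frac n{2a}\min\{\|g'\|,3\kappa a\}^2\,\xi,\qquad\alpha=\frac1{81n^2\kappa^6},$$

with $w=0$ if $a=0$. Then $\|w\|\le\frac92n\kappa^3e$. Let $d'=y-x_{t+1}^*$.

If $v_t\le e/2$, the truncation is inactive, $\mathbb Ew=H'^2d'$, and $e\le2\|d'\|$. Hence $\mathbb E\|d'-\alpha w\|^2\le(1-\alpha)\|d'\|^2$. If $v_t>e/2$, then $\|d'-\alpha w\|\le e+v_t+e/18$. In both cases,

$$\mathbb E\|d'-\alpha w\|\le(1-\alpha/2)e+2v_t.$$

This gives (6) with $\lambda=\alpha/(2\kappa)$.

*Lower bound.* We may assume that $n$ is large and even and that $0\le\delta\le1/4$. Rescale as in Theorem 2. Draw the fixed saddle $z$ uniformly from the unit sphere, and independently draw a uniform balanced reflection $R_{-1}$. Generate $R_t$ from $R_{t-1}$ by (4), using a fresh Haar-distributed $U$ each time. It suffices to bound the expected error of a deterministic method on this random instance. Define $\mathcal S_t$ and $\bar z_t$ as in Theorem 2.

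Given the observations before round $t$, the law of the instance is invariant under orthogonal maps that fix $\mathcal S_{t-1}$ pointwise. This holds initially. For the inductive step, let $\Gamma$ be the subgroup that also fixes $x_t$. Applying $Q\in\Gamma$ to the instance preserves the observed value and maps $g_t$ to $Qg_t$. Given that value, let $\nu_g$ be the conditional law of the instance when $g_t=g$. The Haar average $\int_\Gamma (Q^{-1})_*\nu_{Qg}\,dQ$ is another version of this law, and it is invariant under the stabilizer of $g$ in $\Gamma$.

Let $t+1\le n/400$ and $\mathcal S=\mathcal S_{t-1}+\mathbb Rx_t$. By the invariance, adjoining $x_t$ reduces the expected squared distance from $z$ to the span by at most $1/(n-2t)\le2/n$.

To adjoin $g_t$, condition on $z$ and the earlier Hessians. If $x_t=z$, nothing changes. Otherwise let $u=(x_t-z)/\|x_t-z\|$, and let $p$ be the component of $z$ orthogonal to $\mathcal S$. With subscripts denoting components in the eigenspaces of $R_{t-1}$,

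$$\langle p,Ku\rangle=\langle p_+,Uu_-\rangle+\langle u_+,Up_-\rangle.$$

This has mean zero and variance at most $\frac2n(\|p_+\|\|u_-\|+\|u_+\|\|p_-\|)^2\le2/n$. Hence $\mathbb E\langle p,R_tu\rangle^2\le\delta^2+2/n$.

Each of $Uu_-$ and $U^\top u_+$ is uniform on a sphere of radius at most 1 in a space of dimension $n/2$. Its projection onto $\mathcal S$ has mean square at most $1/100$. By concentration on the sphere [13], both projections have norm at most $1/4$, except with probability $O(1/n)$. Outside that event, the component of $R_tu$ orthogonal to $\mathcal S$ has squared norm at least $7/16$. Adjoining it then reduces the squared distance by at most $\frac{16}7\langle p,R_tu\rangle^2$.

Each round thus reduces $\mathbb E\|\bar z_t\|^2$ by $O(\delta^2+1/n)$. It follows that $\mathbb E\|x_t-z\|\ge\mathbb E\|\bar z_t\|^2\ge1/2$ for $\Omega(\min\{n,\delta^{-2}\})$ rounds. ∎

**Corollary 1 (Sharp threshold).** *For every $\kappa\ge1$, each of $C_{\rm det}$ and $C_{\rm rand}$ is bounded as $n\to\infty$ if and only if $\eta<\sqrt2$. For $\kappa>1$, all entries of the table in Section I hold.*

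*Proof.* Theorems 1, 2 and 5, with monotonicity in $\eta$, give the first statement, the first row and the randomized column. For $\sqrt2\le\eta\le2\kappa$, Theorem 4 applies with $(\eta^2-1)^{n/2}\le e^{n|\delta|}$. Theorem 2 gives the lower bound $cn$. For $\eta>\sqrt2$, we have $\epsilon_1\epsilon_2=\Omega_\kappa(|\delta|)$ in Theorem 3, and we take the geometric mean of the two lower bounds. ∎

The lower bounds do not depend on a poor initialization. One can prepend a round with $x_0^*=x_0$ and the same Hessian as the next round. Its gradient is zero and reveals nothing, and the resulting instance has $E_0=0$ and a single move of the saddle.

## IV. Example

A rotating saddle shows what the constant $\sqrt2$ means. Identify $\mathbb R^2$ with $\mathbb C$, fix $\phi\in[0,\pi/2]$, and take quadratic losses with $H_td=e^{2it\phi}\bar d$. The eigenvalues are $\pm1$, and the principal axes turn by $\phi$ in each round. Then

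$$\eta=2\sin\phi,\qquad\delta=\cos2\phi,\qquad H_{t+1}H_td=e^{2i\phi}d.$$

ONM plays $x_{t+1}=x_t^*$ for every $\phi$. If the saddle is fixed, one probing update maps the error $d$ to

$$(1-\alpha e^{2i\phi})d-\frac\alpha\tau(H_{t+1}-H_t)d.$$

As $\tau\to\infty$, this multiplies the norm of the error by $\sqrt{1-2\alpha\cos2\phi+\alpha^2}$. Some $\alpha>0$ makes this factor less than one exactly when $\phi<\pi/4$. The threshold is thus a turn of $45^\circ$ per round.

The same angle drives Theorem 3. A turn of at most $45^\circ$ always suffices to make a planar saddle send a given error vector into a prescribed line. The gradient within that plane then reveals nothing about the direction of the hidden axis.

## V. Conclusion

One gradient per round tracks a nondegenerate stationary point with a dimension-free constant exactly when the Hessian varies by less than $\sqrt2\,h$ per round. For a fixed condition number, we determined the order of the blow-up below this threshold and the order of the exponential rate above it. Several finer questions remain open: the power of $n$ at the threshold, the constant in the exponential rate, and the optimal dependence on $\kappa$. Our randomized upper bounds are proved only for quadratic losses, and they leave a gap between $n$ and $n^2$ for $\eta\ge\sqrt2$.

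## Appendix: Proof of Lemma 2

We begin with a standard dilation. Let $M$ be symmetric, with $MR=-RM$ and $\|M\|\le1$. We claim that $U$ can be chosen so that $PKP=PMP$.

Let $\mathcal W_\pm$ be the projections of $\mathcal W$ onto $\mathcal E_\pm$, and let $U_0:\mathcal W_-\to\mathcal W_+$ be the compression of $M$. Since $\dim\mathcal W_\pm\le n/4$, there is an isometric embedding $J$ of $\mathcal W_-$ into $\mathcal E_+\cap\mathcal W_+^\perp$. The map

$$U_0+J(I-U_0^\top U_0)^{1/2}$$

is isometric on $\mathcal W_-$ and extends to an isometry $U:\mathcal E_-\to\mathcal E_+$. For $x,x'\in\mathcal W$,

$$\langle x,Kx'\rangle=\langle x_+,U_0x'_-\rangle+\langle x'_+,U_0x_-\rangle=\langle x,Mx'\rangle.$$

This proves the claim. Taking $M=0$ gives part (a).

For part (b), write $u=aRq+\bar u$, where $\bar u\perp Rq$, $\|\bar u\|=\theta$ and $|a|\le1$. Define

$$S=\tfrac12(q\bar u^\top+\bar uq^\top),\qquad M_0=\tfrac12(S-RSR).$$

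The matrix $M_0$ is symmetric, anticommutes with $R$, and has norm at most $\theta$. Since $M_0R$ is skew-symmetric, $\langle q,M_0Rq\rangle=0$. Therefore

$$\chi:=\langle q,M_0u\rangle=\langle q,M_0\bar u\rangle=\tfrac14\big(\theta^2+\langle q,\bar u\rangle^2-\langle q,Rq\rangle\langle\bar u,R\bar u\rangle\big)\ge\theta^2/8.$$

Take $M=-\delta aM_0/(\chi\sqrt{1-\delta^2})$. Then $\sqrt{1-\delta^2}\,\|M\|\le8\delta/\theta<1/10$, so the dilation applies. The resulting $R'$ satisfies

$$\langle q,R'u\rangle=\delta a-\delta a=0,\qquad\|PR'P\|\le\delta+8\delta/\theta\le9\delta/\theta.\qquad∎$$
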